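# Decomposition Algorithms for Sampling and Integration in Nearly Linear Time under Few Equality Constraints and Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of Convex Quadratic Optimization with $m$ box-constrained variables, $k$ equality constraints and cost $f$ defines a distribution with density proportional to $e^{-f}$ on its feasible region. We show that a decomposition algorithm can sample from this distribution, and approximate its normalizing constant, with a single working set whose size depends on $m$ only through logarithms.

Suppose that the quadratic part of $f$ is given by a factor with $d$ rows, and let $p=k+d$. Without a warm start, a sample within total variation distance $\delta$ costs $\tilde O(mp+p^{O(1)})$ operations on real numbers. The normalizing constant is found up to a factor $1\pm\varepsilon$ with $\tilde O(mp+(p/\varepsilon)^{O(1)})$ operations. We assume that a strictly feasible point exists. The hidden factors are polylogarithmic in $m$, $1/\delta$, $1/\varepsilon$ and a bound on the magnitude and conditioning of the data. Both bounds are nearly linear in the input size once $m$ exceeds a fixed power of $p$, respectively $p/\varepsilon$. They cover uniform sampling and volume computation for a cube cut by $k$ hyperplanes or halfspaces.

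For a dense kernel matrix that is accessed entry by entry, the same bounds hold with $m^2$ in place of $mp$ and the effective dimension in place of $d$. The matrix need not be stored.

**Keywords:** Convex Quadratic Optimization, Decomposition Algorithms, Sampling, Volume Computation

## 1. Introduction

Convex Quadratic Optimization (CQO), as it arises from support vector machines, has many bounded variables and few equality constraints. The decomposition method exploits this shape by handing only a small working set of variables to a general solver. List and Simon (2007) proved that this succeeds on every instance. With $m$ variables and $k$ equations, working sets of size $k+1$ reach accuracy $\varepsilon$ on a normalized instance in $O(km^2/\varepsilon)$ iterations. For fixed $k$, each set is found in linear time.

An instance with cost $f$ also poses two harder problems. The first is to draw a feasible point with density proportional to $e^{-f}$, that is, to sample a truncated Gaussian under linear equations. The second is to integrate $e^{-f}$ over the feasible region. For $f=0$ this is volume computation, whose exact version is #P-hard for a cube cut by one halfspace (Dyer and Frieze, 1988). We ask whether the difficulty of these two problems can be confined to a small working set as well.

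**The results and their relation to earlier work:** We show that it can, and that one working set is enough. Let $p$ be the number of equations plus the number of rows of a given factor of the quadratic part. We select $\tilde O(p^4)$ variables and pass only these to a general sampler. The remaining variables are generated from independent random numbers and one system of $p$ equations. A rejection step with constant acceptance probability then removes the bias. The cost is $\tilde O(mp+p^{O(1)})$, with polylogarithmic dependence on the accuracy and on the numerical parameter $R$ of Definition 1. Integration costs $\tilde O(mp+(p/\varepsilon)^{O(1)})$. For large $m$, both problems are therefore as cheap, up to logarithms, as Linear Programming over the same region (van den Brand et al., 2021). A second result treats dense matrices of small effective dimension.

The guarantees known to us for general samplers are at least quadratic in $m$ on these instances, even if $f=0$. Our polytopes have up to $2m$ facets and dimension $m-k$.

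- The Dikin walk takes $O(m^2)$ steps from a warm start (Kannan and Narayanan, 2012). Jiang and Chen (2024) treat truncated Gaussians.
- Riemannian Hamiltonian Monte Carlo takes $\tilde O(m^{5/3})$ steps for sampling and $\tilde O(m^{5/3}/\varepsilon^2)$ steps for the volume (Gatmiry et al., 2023).
- Gu et al. (2026) reduce uniform sampling to $\tilde O(m)$ iterations.

Each of these steps moves all variables. For coordinate hit-and-run, whose steps are sparse, the bound of Kook and Vempala (2026) is cubic. If $k$ is constant, one can also use approximate convolution (Ando and Kijima, 2016) or rejection methods like that of Arratia and DeSalvo (2016). The cost of these approaches grows exponentially with $k$. Our bounds are nearly linear in $m$ and polynomial in $k$ at the same time.

Several ingredients have predecessors. The closest is the maximum entropy Gaussian formula of Barvinok and Hartigan (2010), which approximates volumes under regularity conditions on the constraints. Separating a few influential variables from a regular remainder is familiar from the study of threshold functions (Servedio, 2007). Our selection rule combines outlier removal (Dunagan and Vempala, 2004) with the determinant argument of online row sampling (Cohen et al., 2016).

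Adjusting a parameter until fixed random numbers satisfy a constraint is the method studied by Lindqvist and Taraldsen (2005), and is related to that of Bardsley et al. (2014). Determinants are replaced by Gaussian integrals as in Weingarten and Petcher (1981). Lemma 6 is in the spirit of Hochbaum and Shanthikumar (1990) and Adil et al. (2019). Section 3.6 uses a fixed-point tilt like that of Koehler et al. (2022).

The new point is that, after removal of a small and cheaply computed working set, the exact correction to the Gaussian approximation is almost constant. This needs no regularity condition on the columns.

## 2. Preliminaries

Section 2.1 fixes the problem. Section 2.2 collects facts about log-concave distributions, and Section 2.3 lists the algorithms that we use as subroutines.

### 2.1 Notations and Basic Facts

An affine change of each variable turns the box into the unit cube.

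**Definition 1** *An instance of CQO is given by a cost function and a feasible region*
$$f(x)=\tfrac12x^\top Qx+w^\top x,\qquad \Omega=\{x\in[0,1]^m: Ax=b\},$$
*where $Q$ is positive semi-definite, $A\in\mathbb R^{k\times m}$ and $k<m$. For $R\ge2$, the instance is called $R$-bounded if*

- *all entries of $Q,w,A$ have absolute value at most $R$,*
- *$AA^\top\succeq R^{-2}\,\mathrm{Id}$,*
- *$\Omega$ contains a point $x^\circ\in[1/R,1-1/R]^m$.*

*We put $Z=\int_\Omega e^{-f}$, with respect to $(m-k)$-dimensional volume. The distribution with density $e^{-f}/Z$ on $\Omega$ is denoted by $\mu$.*

The algorithms receive $R$, but not $x^\circ$.

**Notational Conventions:**

- We count operations on real numbers. Arithmetic, comparisons, square roots, $\exp$, $\ln$, and drawing a uniform or Gaussian number each have unit cost.
- $\tilde O$ hides a fixed power of $\ln(mR/(\varepsilon\delta))$. For sampling, read $\varepsilon=1/2$.
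- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $C_i$ is the $i$-th column of $C$.
- For a function $F$ on the cube, $Z_F=\int_{[0,1]^m}e^{-F}$, and $\mu_F$ has density $e^{-F}/Z_F$.
- $N$ is a bound on the numerical data that exceeds a suitable absolute constant. We write $\ell=\ln N$. In the end, $N$ will be a fixed power of $mR/(\varepsilon\delta)$.

### 2.2 Log-concave Distributions

We use three classical facts.

**(L1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(L2)** A real log-concave random variable with variance $\sigma^2$ has third central moment $O(\sigma^3)$ (Lovász and Vempala, 2007).

**(L3)** Let $Y$ be a non-negative concave function of a log-concave random variable. Its tail function is log-concave by (L1), and hence $\mathbb EY^j\le j!\,(\mathbb EY)^j$ for all integers $j\ge1$ (Barlow et al., 1963).

For nets, random projections, and the inequalities of Hoeffding, Bernstein and Hanson–Wright, we refer to Vershynin (2018).

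**Lemma 2** *Let $Y=(Y_1,Y_2)$ be a log-concave random vector with $Y_1\in\mathbb R^j$, $j\ge1$, where $Y_2$ may be absent. If $|\mathbb EY|\le2$ and $\operatorname{Cov}Y\preceq N^2\,\mathrm{Id}$, then*
$$\mathbb E\,e^{-|Y|^2/2}\ge\exp(-7j\ell-\operatorname{tr}\operatorname{Cov}Y_2).$$

**Proof** We have $|Y|^2/2\le|Y-\mathbb EY|^2+4$. So we center $Y$ and bound $\mathbb Ee^{-|Y|^2}$. Let $V=Y_1+g/\sqrt2$ with an independent standard Gaussian $g$. The function
$$H(v)=\pi^{-j/2}\,\mathbb E\exp(-|v-Y_1|^2-|Y_2|^2)$$
is log-concave by (L1). It equals the density of $V$ at $v$ times $\mathbb E[e^{-|Y_2|^2}\mid V=v]$. Two applications of Jensen's inequality give
$$\ln H(0)\ge\mathbb E\ln H(V)\ge-\operatorname{ent}(V)-\mathbb E|Y_2|^2,$$
where $\operatorname{ent}$ is differential entropy. Gaussians maximize entropy for a given covariance, so $\operatorname{ent}(V)\le\frac j2\ln(\pi e(2N^2+1))$. The claim follows from $4+\frac j2\ln(e(2N^2+1))\le7j\ell$. ■

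For $r\in\mathbb R$, let
$$\psi(r)=\ln\int_0^1e^{rx}\,dx,\qquad \nu_r(x)=e^{rx-\psi(r)}\quad(0<x<1).$$
The density $\nu_r$ has mean $\psi'(r)$ and variance $\psi''(r)\le1/4$. By (L2), the derivative of $(\psi'')^{-1/2}$ is bounded. With $\sigma^2=\psi''(r)$, it follows that
$$\psi''(r+t)=\sigma^2\,(1+O(\sigma|t|))\tag{1}$$
whenever $\sigma|t|$ is below a small absolute constant.

The quantile function of $\nu_r$ is
$$T(u,r)=\frac1r\ln(1-u+ue^r)=\int_0^1\frac{ue^{sr}}{1-u+ue^{sr}}\,ds .$$
Thus $T(U,r)$ has density $\nu_r$ if $U$ is uniform on $(0,1)$. The integral shows that $0<\partial_rT\le1/4$ and $|\partial_r^2T|\le1$. In terms of $x=T(u,r)$,
$$\partial_rT=\frac1r\left(\frac{1-e^{-rx}}{1-e^{-r}}-x\right),\tag{2}$$
with the value $x(1-x)/2$ at $r=0$. This is a concave function of $x$. Hence (L3) applies to $\partial_rT(U,r)$, whose mean is $\psi''(r)$.

### 2.3 Subroutines

The following algorithms are randomized. At a cost polylogarithmic in $N$, we let each call fail with probability at most $N^{-5}$.

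**(S1) Linear Programming** (van den Brand et al., 2021). Consider a feasible linear program with $n$ variables in $[0,1]$, with $p$ equations and with data bounded by $N^{O(1)}$. For every constant $a$, one finds with $\tilde O(np+p^{2.5})$ operations a point of the box that satisfies the equations up to $N^{-a}$ and whose cost exceeds the optimum by at most $N^{-a}$.

**(S2) Column sampling** (Cohen et al., 2015). Let $V\in\mathbb R^{p\times n}$ and $0<\theta\le1/2$. With $\tilde O(np+(p/\theta)^{O(1)})$ operations, one finds weights $t_i\in[0,n]$, of which $\tilde O(p/\theta^2)$ are non-zero, such that
$$(1-\theta)VV^\top\preceq\textstyle\sum_it_iV_iV_i^\top\preceq(1+\theta)VV^\top .$$
The bound $t_i\le n$ is obtained by raising all sampling probabilities to at least $1/n$. The choice $\theta=\varepsilon/p$ yields $\det(VV^\top)$ up to a factor $e^{O(\varepsilon)}$.

**(S3) Nyström approximation** (Musco and Musco, 2017). Let $Q\succeq0$ be given entry by entry, let $\chi>0$, and let $d_\chi=\max\{1,\operatorname{tr}Q(Q+\chi\,\mathrm{Id})^{-1}\}$. With $\tilde O(md_\chi^2)$ operations, one finds a matrix $\Phi$ with at most $\min\{m,\tilde O(d_\chi)\}$ rows such that $0\preceq Q-\Phi^\top\Phi\preceq\chi\,\mathrm{Id}$.

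**(S4) General sampling and integration** (Lovász and Vempala, 2006). Let $F$ be convex and $N^{O(1)}$-Lipschitz on $[0,1]^h$. One can sample from $\mu_F$ within total variation distance $N^{-5}$ with $(h\ell)^{O(1)}$ operations and evaluations of $F$. One can estimate $Z_F$ up to a factor $e^{\pm\varepsilon}$ with $(h\ell/\varepsilon)^{O(1)}$ of them.

## 3. Regularizing Sets and the Main Theorem

Section 3.1 introduces our working sets and states the theorem. Sections 3.2 to 3.4 prepare the proof, which is completed in Sections 3.5 and 3.6. Section 3.7 deals with inequality constraints.

### 3.1 Regularizing Sets

A rate certifying set carries a fixed share of the possible progress. We need a different property: no variable outside the working set should have much influence by itself.

**Definition 3** *Let $v_1,\dots,v_m\in\mathbb R^p$ and $0<\eta<1$. A set $I\subseteq\{1,\dots,m\}$ with complement $J$ is called $\eta$-regularizing if*
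$$v_i^\top\Sigma_J^{-1}v_i\le\eta\quad\text{for all }i\in J,\qquad\text{where }\ \Sigma_J=\mathrm{Id}+\sum_{j\in J}v_jv_j^\top .$$

**Theorem 4** *Consider an $R$-bounded instance of CQO, and let $0<\varepsilon,\delta\le1/2$. "Sampling" means producing a point whose distribution is within total variation distance $\delta$ of $\mu$. "Integration" means producing a number that lies in $[(1-\varepsilon)Z,(1+\varepsilon)Z]$ with probability at least $1-\delta$.*

1. *Suppose that $Q=\Phi^\top\Phi$ for a given $\Phi\in\mathbb R^{d\times m}$, where $0\le d\le m$ and $p=k+d\ge1$. Then sampling and integration can be done with*
$$\tilde O\big(mp+p^{O(1)}\big)\qquad\text{and}\qquad\tilde O\big(mp+(p/\varepsilon)^{O(1)}\big)$$
*operations, respectively. Subroutine (S4) is applied to one working set only, of size $\tilde O(p^4)$ for sampling and $\tilde O(p^4/\varepsilon^2)$ for integration.*

2. *Suppose that each entry of $Q$ is available at unit cost, and that a number $d\ge\max\{1,\operatorname{tr}Q(Q+\mathrm{Id})^{-1}\}$ is given. Then sampling and integration can be done with*
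$$\tilde O\big(m^2+(k+d)^{O(1)}\big)\qquad\text{and}\qquad\tilde O\big(m^2+((k+d)/\varepsilon)^{O(1)}\big)$$
*operations, respectively. The algorithms store $\tilde O(m((k+d)/\varepsilon)^{O(1)})$ numbers.*

The quantity $\operatorname{tr}Q(Q+\mathrm{Id})^{-1}$ is the effective dimension of $Q$. It is at most the rank and at most the trace.

The joint effect of the variables outside a regularizing set is approximately Gaussian. Simply replacing it by a Gaussian would require a working set of size polynomial in $1/\delta$. We use the Gaussian only as a proposal and correct it exactly. This is why the sampling bound is polylogarithmic in $1/\delta$.

### 3.2 Removing the Equality Constraints

Apply (S2) to $A$ with $\theta=1/2$, and let $\Delta$ be the diagonal matrix of the weights. The matrix $G=\Delta A^\top(A\Delta A^\top)^{-1}$ satisfies $AG=\mathrm{Id}$ and $\|G\|\le(mR)^{O(1)}$. So $P(x)=x-G(Ax-b)$ projects onto $\mathcal A=\{x:Ax=b\}$. For $k=0$, let $P$ be the identity.

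**Lemma 5** *Let $0<\gamma<1/2$, and let $\zeta=(\gamma/(mR))^a$ for a sufficiently large absolute constant $a$. Put $F(x)=f(x)+|Ax-b|^2/(2\zeta^2)$.*

1. *$Z_F=(1+O(\gamma))\,(2\pi\zeta^2)^{k/2}\det(AA^\top)^{-1/2}\,Z$.*
2. *Let $X\sim\mu_F$, and suppose that $|X'-X|\le\gamma\zeta$ with probability at least $1-\gamma$. For an independent standard Gaussian $g\in\mathbb R^m$, the distribution of $P(X'+\zeta g)$ is within total variation distance $O(\gamma)$ of $\mu$.*

**Proof** For $v\in\mathbb R^m$ and $x\in\mathcal A$, let $h_v(x)=e^{-f(x+v)}$ if $x+v$ lies in the cube, and $h_v(x)=0$ otherwise. Write $\Omega_t=x^\circ+t(\Omega-x^\circ)$.

If $|v|\le\theta/R$ with $\theta<1$, the support of $h_v$ contains $\Omega_{1-\theta}$ and is contained in $\Omega_{1+\theta}$. The function $f$ is $(mR)^{O(1)}$-Lipschitz on $[-2,3]^m$. For small $\theta$, scaling about $x^\circ$ therefore gives
$$\int_{\Omega_{1\pm\theta}}e^{-f}=\big(1\pm\theta(mR)^{O(1)}\big)Z .$$
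Consequently, for a suitable $\theta=\gamma/(mR)^{O(1)}$,
$$\int_{\mathcal A}|h_v-h_0|\le\gamma Z\qquad\text{whenever }|v|\le\theta/R.\tag{3}$$
For arbitrary $v$, we have $\int h_v\le\exp((mR)^{O(1)})\,Z$. Indeed, $|f|\le(mR)^{O(1)}$ on the cube, and $\Omega$ contains a ball of radius $1/R$ in $\mathcal A$.

Now substitute $x+Gy$, with $x\in\mathcal A$ and $y\in\mathbb R^k$, for the point of the cube. The Jacobian is $\det(AA^\top)^{-1/2}$. The image of the measure $e^{-F}dx$ under $P$ thus has the density
$$(2\pi\zeta^2)^{k/2}\det(AA^\top)^{-1/2}\;\mathbb E\,h_{\zeta Gg'},$$
where $g'\in\mathbb R^k$ is standard Gaussian. If $a$ is large, the Gaussian tail probability of $|\zeta Gg'|>\theta/R$ outweighs the factor $\exp((mR)^{O(1)})$. Hence $\int|\mathbb Eh_{\zeta Gg'}-h_0|\le2\gamma Z$. This proves the first claim, and shows that $P(X)$ is within $O(\gamma)$ of $\mu$.

The distributions of $X'+\zeta g$ and $X+\zeta g$ differ by $O(\gamma)$ in total variation. Moreover, $P(X+\zeta g)=P(X)+v$ with $v=\zeta(\mathrm{Id}-GA)g\in\ker A$. We have $|v|\le\theta/R$ with probability at least $1-\gamma$. By (3), such a shift changes $\mu$ by at most $\gamma$. ■

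If $Q=\Phi^\top\Phi$, we stack $\Phi$ on top of $A/\zeta$ and obtain
$$F(x)=w^\top x+\tfrac12|Cx-c|^2,\qquad C\in\mathbb R^{p\times m}.\tag{4}$$
We call (4) a *box problem* if $m$, $p$, $|w|$, $|c|$ and $\|C\|$ are all at most $N$. Sections 3.3 to 3.5 deal with box problems and use the abbreviation $K=p\ell$.

### 3.3 Finding a Product Distribution

For $y\in\mathbb R^p$, put
$$r=-w-C^\top y,\qquad \bar x_i=\psi'(r_i),\qquad \sigma_i^2=\psi''(r_i),\qquad e_y=C\bar x-c-y .$$
Let $\nu$ be the product of the densities $\nu_{r_i}$. Expanding the square in (4) gives
$$e^{-F(x)}=\exp\Big(\tfrac12|y|^2+c^\top y+\sum_i\psi(r_i)\Big)\;\nu(x)\,\exp\Big(-\tfrac12|C(x-\bar x)+e_y|^2\Big).\tag{5}$$

We want $e_y$ to be small. Let $\psi^*$ be the convex conjugate of $\psi$. The function
$$E(x)=F(x)+\sum_i\psi^*(x_i)$$
is $4$-strongly convex on the open cube. Its minimizer $x^*$ is interior. For $y=Cx^*-c$, the optimality condition says that $\bar x=x^*$ and $e_y=0$.

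**Lemma 6** *With $\tilde O(mp+p^{2.5})$ operations, one finds $y$ such that $|e_y|\le1$ and $|\bar x-x^*|\le1/4$.*

**Proof** It suffices to find $x$ with $E(x)-E(x^*)\le N^{-10}$. Then $|x-x^*|\le N^{-5}$, and $y=Cx-c$ has the required properties.

The optimality condition shows that $x_i^*\in[\psi'(-3N^3),\psi'(3N^3)]$, and we restrict $x_i$ to this interval. Introduce $p$ further variables $u=Cx-c$ with range $[-2N^2,2N^2]$. In terms of $z=(x,u)$, the cost $E$ is a sum of convex $4N^3$-Lipschitz functions $\phi_j(z_j)$, and there are $p$ equations.

Given the current point $z$, let $\tilde\phi_j$ be the piecewise linear interpolant of $\phi_j$ with the following nodes: the point $z_j$, the ends of the range, and all points $z_j\pm2^tN^{-20}$, $t=0,1,\dots$, inside the range. Then $\tilde\phi_j\ge\phi_j$. We claim that
$$\tilde\phi_j\Big(\frac{z_j+z_j^*}2\Big)\le\frac{\phi_j(z_j)+\phi_j(z_j^*)}2+4N^{-17}.$$
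If $|z_j^*-z_j|<N^{-20}$, this follows from the Lipschitz bound. Otherwise some node lies between the midpoint and $z_j^*$. At this node and at $z_j$, the convex function $\tilde\phi_j$ lies on or below the chord of $\phi_j$ from $z_j$ to $z_j^*$. The same is then true at the midpoint.

Minimizing $\sum_j\tilde\phi_j$ is a linear program with $p$ equations and one variable in $[0,1]$ for each of the $O((m+p)\ell)$ pieces. Its coefficients are computed to accuracy $N^{-O(1)}$, with bisection for $\psi^*$. By convexity, the linear cost of any choice of these variables is at least $\sum_j\phi_j$ at the point they represent. We solve the program by (S1), keep the new $x$, and reset $u=Cx-c$.

By the claim, a gap $\beta$ to $E(x^*)$ becomes at most $\beta/2+N^{-11}$. The initial gap is $N^{O(1)}$, so $O(\ell)$ rounds suffice. ■

### 3.4 Working Set Selection

We fix $y$ as in Lemma 6 and set $v_i=\sigma_iC_i$.

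**Lemma 7** *An $\eta$-regularizing set of size $O(K/\eta)$ can be found with $\tilde O(mp+(p/\eta)^{O(1)})$ operations.*

**Proof** For every index set $S$, we have $1\le\det\Sigma_S\le(1+N^2)^p\le e^{3K}$. Let $h=\lceil3K/\eta\rceil$. We make one pass over the indices and maintain a set $J$, a pool $I$ and a matrix $B$. Initially both sets are empty and $B=\mathrm{Id}$.

For the next index $i$, estimate $v_i^\top B^{-1}v_i$ within a factor $2$. If the estimate is at most $\eta/2$, put $i$ into $J$. Otherwise put it into the pool. Whenever the pool reaches size $2h$, perform the following *clean-up*.

1. Set $S=I$.
2. As long as some $i\in S$ satisfies $v_i^\top(B+\sum_{j\in S}v_jv_j^\top)^{-1}v_i>\eta$, delete it from $S$.
3. Move the remaining set $S$ from $I$ to $J$, and add $\sum_{j\in S}v_jv_j^\top$ to $B$.

Each deletion multiplies the determinant of $B+\sum_{j\in S}v_jv_j^\top$ by less than $1-\eta$. So at most $h$ indices are deleted, and at least $h$ are moved.

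When an index enters $J$, it satisfies $v_i^\top B^{-1}v_i\le\eta$ for the updated $B$. The matrix $B$ only grows, and $B\preceq\Sigma_J$ holds throughout. Thus the final pool is $\eta$-regularizing, and it has fewer than $2h$ elements.

To count the clean-ups, note that every member of the pool satisfies $v_i^\top B^{-1}v_i\ge\eta/4$ for the current $B$. For a new member, this follows from the test. A member left over from a clean-up had a value above $\eta$ with respect to a matrix that dominates the new $B$. Hence every clean-up multiplies $\det B$ by at least $1+h\eta/4\ge7/4$. There are $O(K)$ clean-ups, each of cost $(K/\eta)^{O(1)}$.

After each change of $B$, multiply a fresh Gaussian matrix with $O(\ell)$ rows by a factor of $B^{-1}$. By the Johnson–Lindenstrauss lemma, the product yields each estimate with $O(p\ell)$ operations. All estimates are correct with probability at least $1-N^{-5}$. ■

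### 3.5 Proof of the 1st Statement in Theorem 4

The core of the argument is the following result.

**Proposition 8** *Consider a box problem, and let $1/N\le\varepsilon\le1/2$.*

1. *With $\tilde O(mp+(p/\varepsilon)^{O(1)})$ operations, one finds $Z_F$ up to a factor $e^{\pm2\varepsilon}$, with probability at least $1-1/N$.*
2. *With $\tilde O(mp+p^{O(1)})$ operations, one finds a point $X'$ that can be coupled with $X\sim\mu_F$ so that $|X'-X|\le1/N$ with probability at least $1-1/N$.*

**Proof** We define a proposal distribution, compute its exact density, and show that this density is almost proportional to that of the target. Put
$$\rho=8\sqrt K,\qquad \alpha=\frac{\varepsilon}{16\rho^2},\qquad \eta=\frac{c_0\alpha^2}K,$$
where $c_0$ is a small absolute constant. Let $I$ be the set from Lemma 7, and let $J$ be its complement. Then $|I|=O(K^4/\varepsilon^2)$.

**Step 1: Normalization.** By (S2) and a Cholesky factorization, we find an invertible matrix $M$ with $\|M\Sigma_JM^\top-\mathrm{Id}\|\le\alpha/4$. Put $\Gamma=MM^\top$ and $a_i=MC_i$. Then $\|M\|\le2$, $\det\Gamma\ge e^{-3K}$, and
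$$\Big\|\Gamma+\sum_{i\in J}\sigma_i^2a_ia_i^\top-\mathrm{Id}\Big\|\le\frac\alpha4,\qquad \sigma_i^2|a_i|^2\le2\eta\quad(i\in J).\tag{6}$$
Define
$$z=Me_y+\sum_{i\in I}a_i(x_i-\bar x_i),\qquad s=z+\sum_{i\in J}a_i(x_i-\bar x_i),$$
$$Z_0=\mathbb E_\nu\,e^{-|z|^2/2},\qquad Z_1=\mathbb E_\nu\,e^{-s^\top\Gamma^{-1}s/2}.$$
By (5), $\mu_F$ has the density $\nu(x)e^{-s^\top\Gamma^{-1}s/2}/Z_1$, and $Z_F$ is an explicit multiple of $Z_1$. Lemma 2, applied to $z$ and to $M^{-1}s$, gives
$$e^{-7K}\le Z_0,Z_1\le1.\tag{7}$$
The *subproblem* for the working set is the distribution on $[0,1]^I$ with density $\nu_I(x_I)e^{-|z|^2/2}/Z_0$. Subroutine (S4) applies to it.

**Step 2: The proposal.** Draw $x_I$ from the subproblem. Independently, draw uniform numbers $U_i$ for $i\in J$ and a Gaussian vector $\xi\sim\mathcal N(0,\Gamma)$. Consider the map
$$\Theta(\lambda)=z+\xi+\Gamma\lambda+\sum_{i\in J}a_i\big(T(U_i,r_i+a_i^\top\lambda)-\bar x_i\big).$$
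Its derivative is
$$D(\lambda)=\Gamma+\sum_{i\in J}\tau_ia_ia_i^\top\succeq\Gamma,\qquad \tau_i=\partial_rT(U_i,r_i+a_i^\top\lambda).$$
Thus $\Theta$ is the gradient of a strongly convex function and has exactly one zero $\lambda$. Set $x_i=T(U_i,r_i+a_i^\top\lambda)$ for $i\in J$. Let $\mathbb P_0$ be the resulting distribution of $(x,\lambda)$.

For fixed $x_I$, the map $(U,\xi)\mapsto(x_J,\lambda)$ is a bijection of $(0,1)^J\times\mathbb R^p$. Its inverse is given by the distribution functions of the $\nu_{r_i+a_i^\top\lambda}$ and by $\xi=-s-\Gamma\lambda$. We have
$$dU_i=\nu_{r_i+a_i^\top\lambda}(x_i)\,(dx_i-\tau_ia_i^\top d\lambda),\qquad -d\xi=\sum_{i\in J}a_i\,dx_i+\Gamma\,d\lambda .$$
By the Schur complement formula, the Jacobian of the inverse has the absolute value $\det D(\lambda)\prod_{i\in J}\nu_{r_i+a_i^\top\lambda}(x_i)$. Introduce
$$\Lambda(\lambda)=\tfrac12\lambda^\top\Gamma\lambda+\sum_{i\in J}\big(\psi(r_i+a_i^\top\lambda)-\psi(r_i)-\bar x_i\,a_i^\top\lambda\big).$$
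Multiply the Jacobian by the densities of $\xi$ and $x_I$. The terms $\pm\lambda^\top s$ cancel, and $\mathbb P_0$ has the density
$$\frac{\nu(x)\,e^{-s^\top\Gamma^{-1}s/2}}{Z_0\,(2\pi)^{p/2}\sqrt{\det\Gamma}}\;\exp\big(-\tfrac12|z|^2-\lambda^\top z-\Lambda(\lambda)\big)\,\det D(\lambda).$$

Define the target $\mathbb P_1$ by drawing $x\sim\mu_F$ and then $\lambda\sim\mathcal N(-z,\mathrm{Id})$. Under $\mathbb P_1$, we regard $U$ as the function of $(x,\lambda)$ described above. Comparison of the two densities yields
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\kappa\,\frac{e^{\Lambda(\lambda)-|\lambda|^2/2}}{\det D(\lambda)},\qquad\text{where }\ \kappa=\frac{Z_0\sqrt{\det\Gamma}}{Z_1}.\tag{8}$$

Forming $D(\lambda)$ would be too expensive. We therefore append two conditionally independent vectors $g_1,g_2$. They have distribution $\mathcal N(0,\mathrm{Id})$ under $\mathbb P_0$ and $\mathcal N(0,D(\lambda)^{-1})$ under $\mathbb P_1$. On the extended space, the determinant cancels:
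$$\frac{d\mathbb P_1}{d\mathbb P_0}=\kappa W,\qquad \ln W=\Lambda(\lambda)-\tfrac12|\lambda|^2-\tfrac12\sum_{j=1}^2g_j^\top(D(\lambda)-\mathrm{Id})g_j .\tag{9}$$

**Step 3: Uniform estimates.** Let $\mathcal B$ be the ball of radius $4\rho$ around the origin of $\mathbb R^p$. For $\lambda\in\mathcal B$ and $i\in J$, we have $\sigma_i|a_i^\top\lambda|\le4\rho\sqrt{2\eta}=O(\sqrt{c_0}\,\alpha)$. If $c_0$ is small, (1) and (6) give $\|\nabla^2\Lambda-\mathrm{Id}\|\le\alpha/2$ on $\mathcal B$. Since $\Lambda$ and its gradient vanish at the origin,
$$\big|\Lambda(\lambda)-\tfrac12|\lambda|^2\big|\le\varepsilon/4\qquad(\lambda\in\mathcal B).\tag{10}$$

Let $\mathcal U$ be the event that $\|D(\lambda)-\mathrm{Id}\|\le\alpha$ for all $\lambda\in\mathcal B$. It depends on $U$ only. We claim that
$$\mathbb P_0(\mathcal U^c)\le e^{-20K}.\tag{11}$$
Fix $\lambda\in\mathcal B$ and a unit vector $u$. We have $\mathbb ED(\lambda)=\nabla^2\Lambda(\lambda)$. By (2) and (L3), the variables $\tau_i/\sigma_i^2$ are sub-exponential with norm $O(1)$, and they are independent. Their coefficients in $u^\top D(\lambda)u$ are $\sigma_i^2(a_i^\top u)^2$. By (6), each coefficient is at most $2\eta$, and their sum is at most $2$. Bernstein's inequality gives
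$$\mathbb P_0\big(|u^\top(D(\lambda)-\nabla^2\Lambda(\lambda))u|>\alpha/8\big)\le2e^{-c_1\alpha^2/\eta}=2e^{-c_1K/c_0}$$
with an absolute constant $c_1>0$.

Since $|\partial_r^2T|\le1$, the map $D$ is Lipschitz with constant $\sum_i|a_i|^3\le8N^4$. Take a $1/4$-net of unit vectors and an $\alpha/(32N^4)$-net of $\mathcal B$. If no pair from these nets has a deviation above $\alpha/8$, then $\mathcal U$ holds. There are $N^{O(p)}=e^{O(K)}$ pairs, with a constant that does not depend on $c_0$. For small $c_0$, a union bound proves (11).

**Step 4: The weight is almost constant under both distributions.** Let $\mathcal G$ be the event that $\mathcal U$ holds, $\lambda\in\mathcal B$, and $|g_1|,|g_2|\le2\rho$. By (9) and (10),
$$|\ln W|\le\varepsilon/2\quad\text{on }\mathcal G.$$
We show that $\mathcal G$ has probability $1-O(N^{-5})$ under $\mathbb P_0$ and under $\mathbb P_1$.

We need one tail bound. Suppose that a random vector $V\in\mathbb R^p$ satisfies $\ln\mathbb Ee^{t^\top V}\le|t|^2/2+1$ for $|t|\le\rho$. Markov's inequality on a $1/2$-net of unit vectors gives
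$$\Pr(|V|>\rho)\le5^pe^{1-\rho^2/8}\le e^{-5K}\le N^{-5}.\tag{12}$$
This applies to standard Gaussians. By (10), it also applies to $\Theta(0)-z$ under $\mathbb P_0$, whose logarithmic moment generating function is $\Lambda$.

*Under $\mathbb P_0$.* By (7), $\mathbb P_0(|z|>\rho)\le e^{7K-\rho^2/2}=e^{-25K}$. So, except with probability $O(N^{-5})$, the event $\mathcal U$ holds, $|\Theta(0)|\le2\rho$, and $|g_1|,|g_2|\le\rho$. In this case
$$t\mapsto t-\Theta(t)\tag{13}$$
is a contraction with factor $1/2$ that maps $\mathcal B$ into itself. Its fixed point is $\lambda$. Hence $\lambda\in\mathcal B$, and $\mathcal G$ holds.

*Under $\mathbb P_1$.* For every vector $t$, we have $-\frac12s^\top\Gamma^{-1}s\le t^\top s+\frac12t^\top\Gamma t$. Fix $x_I$ with $|z|>\rho$, and choose $t=-\rho z/|z|$. Averaging over $x_J\sim\nu_J$ and using (10), we get
$$\mathbb E_{\nu_J}\,e^{-s^\top\Gamma^{-1}s/2}\le e^{t^\top z+\Lambda(t)}\le e^{1-\rho^2/2}.$$
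With (7), this gives $\mathbb P_1(|z|>\rho)\le e^{-24K}$. Since $\lambda+z$ is standard Gaussian, $|\lambda|\le2\rho$ holds except with probability $O(N^{-5})$.

For $\lambda\in\mathcal B$, the ratio (8) is at most $e^{7K+1}(\det\Gamma)^{-1/2}\le e^{10K}$, because $D(\lambda)\succeq\Gamma$. So (11) implies $\mathbb P_1(\mathcal U^c,\ \lambda\in\mathcal B)\le e^{-10K}$. Finally, if $\mathcal U$ holds and $\lambda\in\mathcal B$, then $g_1$ and $g_2$ have covariance at most $2\,\mathrm{Id}$. By (12), their norms are at most $2\rho$ except with probability $O(N^{-5})$.

**Step 5: The algorithms.** By (9), $\mathbb P_1(\mathcal G)=\kappa\,\mathbb E_0[W1_{\mathcal G}]$. Step 4 therefore gives $|\ln\kappa|\le\varepsilon$, that is,
$$Z_1=e^{\pm\varepsilon}\,Z_0\sqrt{\det\Gamma}.$$
We estimate $Z_0$ by (S4) and obtain $Z_F$ from (5). This proves the first claim.

For the second claim, take $\varepsilon=1/2$. Draw from $\mathbb P_0$, accept with probability $\min\{1,W/2\}$, and repeat until a point is accepted. On $\mathcal G$, the acceptance probability equals $W/2$ and exceeds $1/3$. By (9), the accepted measure is proportional to $\mathbb P_1$ on $\mathcal G$. Both measures give mass $O(N^{-5})$ to the complement. Thus the accepted $x$ is within total variation distance $O(N^{-5})$ of $\mu_F$. We stop after $O(\ell)$ trials.

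In the implementation, $x_I$ comes from (S4), and $\lambda$ comes from $O(\ell)$ iterations of (13), starting at the origin. This determines $\lambda$ up to any fixed negative power of $N$. On $\mathcal G$, both $x_J$ and $\ln W$ are $N^{O(1)}$-Lipschitz functions of $\lambda\in\mathcal B$. The exact and the implemented procedure can therefore be coupled so that, with probability at least $1-1/N$, they accept in the same trial and their outputs differ by at most $1/N$.

The vectors $a_i$, $i\in J$, are never formed. An evaluation of $\Theta$ or $W$ needs $O(m)$ scalar operations and a constant number of products of a vector with $C$, $M$ or their transposes. Its cost is $O(mp+p^2)$. ■

To prove the 1st statement of Theorem 4, let $\gamma$ be a small constant times $\min\{\varepsilon,\delta\}$, and form the function (4) from Lemma 5. Choose $N=(mR/\gamma)^{O(1)}$ so that (4) is a box problem and $N\ge(m/(\gamma\zeta))^2$. Apply Proposition 8, with $\varepsilon$ reduced by a constant factor. Lemma 5 converts the results into a sample from $\mu$ and an estimate of $Z$, where $\det(AA^\top)$ is approximated by (S2).

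### 3.6 Proof of the 2nd Statement in Theorem 4

Let $F$, $\gamma$, $\zeta$ and $N$ be chosen as above, with $N$ enlarged by a fixed power if necessary. A matrix of small effective dimension need not be close enough to a matrix of low rank for the difference to be ignored. We show instead that, after a linear correction, the difference contributes an almost constant term to $F$.

Put $K'=22(k+d)\ell$ and $\chi=c_2\varepsilon^2/(dK')$, where $c_2$ is a small absolute constant. Since $\chi\le1$, we have $d_\chi\le d/\chi$. So (S3) yields a matrix $\Phi$ with $\tilde O(d/\chi)$ rows such that
$$Q'=Q-\Phi^\top\Phi\qquad\text{satisfies}\qquad0\preceq Q'\preceq\chi\,\mathrm{Id}.$$
Let $q_1\ge q_2\ge\dots$ be the eigenvalues of $Q$. They satisfy $\sum_i\min\{q_i,1\}\le2d$. Since also $Q'\preceq Q$, it follows that
$$\operatorname{tr}Q'\le2d,\qquad \operatorname{tr}(Q'^2)\le2d\chi,\qquad \sum_{i>\lceil2d\rceil}q_i\le2d.\tag{14}$$

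Define $C$ and $c$ from $\Phi$ and $A/\zeta$ as before, adding a zero row if $C$ would be empty. For a point $\hat x$ of the cube, put
$$\hat F(x)=(w+Q'\hat x)^\top x+\tfrac12|Cx-c|^2,\qquad \omega(x)=\tfrac12(x-\hat x)^\top Q'(x-\hat x).$$
Then $\hat F$ is a box problem, and
$$F=\hat F+\omega-\tfrac12\hat x^\top Q'\hat x.\tag{15}$$

**Choice of $\hat x$.** Apply Lemma 6 to $\hat F$, replace $\hat x$ by the resulting $\bar x$, and repeat. By strong convexity, $x^*$ is a $(\chi/4)$-Lipschitz function of $\hat x$. So a distance $\beta$ between consecutive iterates is followed by a distance of at most $\beta/4+1/2$. After $O(\ln m)$ rounds, we have a point $\hat x$ whose product distribution $\nu$ satisfies $|\bar x-\hat x|\le1$.

**Comparison with $\nu$.** We apply Lemma 2 to $Y=C(X-\bar x)+e_y$ with $X\sim\nu$. Let $Y_1$ consist of the components along the $k+\lceil2d\rceil$ leading eigenvectors of $CC^\top$, or along all of them if there are fewer. By Weyl's inequalities, the $(k+i)$-th eigenvalue of $CC^\top$ is at most $q_i$. So (14) gives $\operatorname{tr}\operatorname{Cov}Y_2\le d/2$. Lemma 2 and (5) now show that
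$$\mu_{\hat F}\le e^{K'}\nu.\tag{16}$$
The exponent $K'$ does not depend on the number of rows of $\Phi$. This allows us to choose $\chi$ small in terms of $K'$.

**Concentration of $\omega$.** The mean
$$\omega_0=\mathbb E_\nu\,\omega=\tfrac12\sum_i\sigma_i^2Q'_{ii}+\omega(\bar x)$$
is computable and is at most $d$. The difference $\omega(X)-\omega_0$ is the sum of two terms. The first is a centered quadratic form in $X-\bar x$ with matrix $Q'/2$. The second is a linear form in $X-\bar x$ whose coefficient vector has norm at most $\chi$. The coordinates of $X-\bar x$ are independent, centered and bounded by $1$. The inequalities of Hanson–Wright and Hoeffding, together with (14), give an absolute constant $c_3>0$ such that
$$\nu(|\omega-\omega_0|>\varepsilon)\le4\exp\big(-c_3\varepsilon^2/(d\chi)\big)\le e^{-3K'}$$
if $c_2$ is small. By (16), this event has probability at most $e^{-2K'}$ under $\mu_{\hat F}$.

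By (15), the density of $\mu_F$ with respect to $\mu_{\hat F}$ is proportional to $W'=e^{\omega_0-\omega}$. Since $\omega\ge0$, we have $W'\le e^d\le e^{K'}$ everywhere. The exceptional event thus contributes at most $e^{-K'}\le N^{-22}$ to the mean of $W'$ under $\mu_{\hat F}$. Consequently
$$Z_F=e^{\pm2\varepsilon}\,Z_{\hat F}\,\exp\big(\tfrac12\hat x^\top Q'\hat x-\omega_0\big),$$
and Proposition 8 provides an estimate of $Z_{\hat F}$.

For sampling, take $\varepsilon=1/2$. Draw from $\mu_{\hat F}$ by Proposition 8, and accept with probability $\min\{1,W'/2\}$. Outside the exceptional event, this probability equals $W'/2$ and exceeds $1/4$. As in Step 5, $O(\ell)$ trials suffice. The error of at most $1/N$ in a proposed point changes $\omega$ by $O(\sqrt m/N)$. Hence the output satisfies the hypothesis in the second part of Lemma 5. That lemma completes both algorithms, after $\varepsilon$ is reduced by a constant factor.

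Apart from (S3), the matrix $Q$ is used only through its diagonal and $O(\ell)$ products with vectors. Each product takes $O(m^2)$ operations and $O(m)$ storage. Everything else takes $\tilde O(mH)$ operations, and hence at most that much storage, where $H=((k+d)/\varepsilon)^{O(1)}$. Since $mH\le m^2+H^2$, the 2nd statement follows.

### 3.7 Inequality Constraints

**Corollary 9** *Let $\Omega'=\{x\in[0,1]^m:Ax\le b\}$ with $1\le k\le m$ inequalities, where $|A_{ij}|\le R$ and $|b_j|\le mR$. Suppose that some point satisfies these inequalities and the box-constraints with slack at least $1/R$. Then the uniform distribution on $\Omega'$ can be sampled within total variation distance $\delta$ with $\tilde O(mk+k^{O(1)})$ operations. Its volume can be found up to a factor $1\pm\varepsilon$, with probability at least $1-\delta$, with $\tilde O(mk+(k/\varepsilon)^{O(1)})$ operations.*

**Proof** Add the $k$ variables $(b-Ax)/(4mR)$, which lie in $[0,1/2]$ on $\Omega'$. With $f=0$, this gives a $4mR^2$-bounded instance with $k$ equations. Its feasible region is an affine image of $\Omega'$. The map multiplies volumes by $\det(\mathrm{Id}+AA^\top/(4mR)^2)^{1/2}$, which is approximated by (S2). Now apply Theorem 4. ■

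## 4. Conclusions and Open Problems

For $R$-bounded instances of CQO with few equations and low effective rank, sampling and integration reduce to one subproblem on a small working set. The work spent on all other variables is nearly linear in the size of the input, up to an additive term that depends on $m$ only through logarithms. These results concern the real-number model. They do not change the iteration bound of List and Simon (2007) for minimization.

The degree of the additive polynomial is large, and we have not tried to reduce it. The exponent $4$ in the size of the working set comes from bounding the weight $W$ uniformly on a ball. Bounding only its fluctuations may lead to working sets of size $\tilde O(p^2)$. It is open whether $\tilde O(p)$ variables suffice when polylogarithmically many working sets are allowed. We also leave open whether, for fixed $p$, the dependence on $R$ can be removed.
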